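# ON SOLVING THE CONVEX VARIATIONAL PROBLEM FASTER THAN ANY POWER RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imbedding principle of Aisagaliev and Kabidoldanova turns a boundary value problem with state constraints into the minimization of an integral functional over a bounded set. For a convex integrand with Lipschitz gradient, they obtain a weakly convergent sequence with error $O(1/k)$ after $k$ first-order evaluations of the integrand along a curve. Accelerated methods give order $1/k^2$. We show that $k$ such evaluations suffice for error $O(\exp(-ck^\alpha))$, where $\alpha>0$ depends only on the dimension of the state. The integrand need only be convex, of at most quadratic growth, and measurable in time, and the sequence converges in norm. Only evaluations are counted, and the curves need not be trajectories. The proof rests on a theorem about sums $\sum_{i=1}^M g_i(x_{i-1},x_i)$ of convex Lipschitz functions on a ball of fixed dimension: they can be minimized to accuracy $\varepsilon$ in a number of parallel rounds of subgradient queries that is polynomial in $\log(M/\varepsilon)$.

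**Keywords:** imbedding principle, minimizing sequence, rate of convergence, oracle complexity.

**2020 MSC:** 49M37, 49J15, 90C25, 90C60.

## 1. INTRODUCTION

The imbedding principle [1], [2] replaces a problem with boundary conditions and state constraints by a free end-point problem. Theorem 4.2 of [1] shows that, for a convex integrand with Lipschitz gradient, gradient projection solves the latter problem with error $O(1/k)$. Each step evaluates the gradient of the integrand along one curve.

Nesterov's acceleration [3] gives $O(1/k^2)$, and a refinement gives $o(1/k^2)$ [4]. The exponent 2 is optimal for general smooth convex functionals on a ball in Hilbert space [5]. Norm convergence can be combined with acceleration by Tikhonov regularization [6], and larger exponents are available for special feasible sets such as the $\ell_1$ ball [7]. All these rates are powers of $k$.

One may also divide time into $M$ steps and use a method whose cost is logarithmic in the accuracy. The closest result of this kind is due to Dong, Jiang, Lee, Padmanabhan and Ye [8]. In fixed state dimension it uses $O(M\log(M/\varepsilon))$ queries to individual summands, chosen one after another. Interior point methods, also discussed in [8], use about $\sqrt M$ simultaneous rounds. Since $M$ grows as a power of $1/\varepsilon$, both again give power rates in the number of rounds.

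The aim of this work is to pass every power rate. For convex integrands of at most quadratic growth we obtain the error $O(\exp(-ck^\alpha))$, without smoothness, strong convexity or a constraint qualification (Theorem 5.1). The main step replaces $\sqrt M$ by a power of $\log M$ in every fixed dimension (Theorem 4.1). These results count evaluations of the integrand. Computations with functions that are already known are taken to be exact and are not counted.

The proof merges time intervals in pairs, as in parallel dynamic programming [9]. Each merger doubles the error, and the new point is how to undo this loss. We show that either the two ends of an interval are nearly independent, or one state coordinate can be eliminated at polylogarithmic cost. This permits induction on the dimension. The other tools are classical: centers of gravity [5], [10], accuracy certificates [11], Lagrangian relaxation with multiplicative weights [12], [13], and rescaling by John's ellipsoid [14].

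## 2. STATEMENT OF THE PROBLEM

Consider the Lagrange problem

$$\int_{t_0}^{t_1}F_0(x(t),u(t),x_0,x_1,t)\,dt\to\inf \tag{1}$$

under the conditions

$$\dot x=A(t)x+B(t)f(x,u,t),\qquad (x(t_0),x(t_1))=(x_0,x_1)\in S,\qquad \omega(t)\le F(x(t),t)\le\varphi(t). \tag{2}$$

Here $t\in I=[t_0,t_1]$, $x\in R^n$, $u\in R^m$, and $f$, $F$ take values in $R^r$, $R^s$. The matrices $A$, $B$ are piecewise continuous, the functions $\omega\le\varphi$ are continuous, and $S$ is nonempty, convex and compact.

Let $\Phi(t,t')$ be the transition matrix of $A$. For $v\in L_2(I,R^r)$ let $z$ solve $\dot z=Az+Bv$, $z(t_0)=0$. Fix $\beta>0$ and put

$$X_1=\{\theta=(u,p,v,x_0,x_1):\ \|u\|_{L_2}\le\beta,\ \|v\|_{L_2}\le\beta,\ \omega\le p\le\varphi,\ (x_0,x_1)\in S\},$$

$$q(t)=(z(t),z(t_1),u(t),p(t),v(t),x_0,x_1)\in R^N.$$

The set $X_1$ is convex and weakly compact in its natural Hilbert space.

Suppose that the controllability Gramian of $(A,B)$ is positive definite. By [1, Theorem 3.3], the pairs $(y,w)$ satisfying $\dot y=Ay+Bw$, $y(t_0)=x_0$, $y(t_1)=x_1$ are parametrized by $v$, and $y(t)$, $w(t)$ are linear in $q(t)$ with bounded coefficients. This leads to the problem

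$$I_1(\theta)=\int_I F_1(q(t),t)\,dt\to\inf,\qquad \theta\in X_1, \tag{3}$$

with

$$F_1=|w-f(y,u,t)|^2+|p-F(y,t)|^2. \tag{4}$$

The zeros of $I_1$ represent the solutions of (2) whose parameters satisfy $\|u\|,\|v\|\le\beta$. Denote the infimum in (3) by $I_{1*}$.

We treat (3) for every integrand satisfying the following condition.

**(A)** *$F_1(q,t)$ is convex in $q$, measurable in $t$, and $|F_1(q,t)|\le c_0(1+|q|^2)$ with a known $c_0$.*

The hypotheses of [1, Theorem 4.2] imply (A). Condition (A) also admits nonsmooth residuals such as $\operatorname{dist}((y,u,w),\Gamma(t))$, where $\Gamma(t)$ is a measurable family of closed convex sets meeting a fixed ball. Thus curved state and control constraints are covered.

**Definition 2.1.** *A sweep consists of choosing one measurable curve $\tilde q:I\to R^N$ and receiving $F_1(\tilde q(t),t)$ together with a measurable choice of subgradient in $q$, for $t\in I$.*

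One gradient step in [1] uses one sweep. Our methods know $A,B,S,\omega,\varphi,\beta,c_0$, and learn about the integrand only through sweeps. We pose two problems.

**Problem 1.** Construct a norm convergent minimizing sequence for (3) whose error decreases faster than every power of the number of sweeps.

**Problem 2.** Obtain the same rate for the Lagrange problem when its cost also satisfies (A).

## 3. CHAINS OF CONVEX FUNCTIONS

The notation of Sections 3 and 4 is independent of Section 2. Let $\mathbb B$ be the closed Euclidean unit ball of $R^d$. In these sections $C$ denotes constants depending only on the dimension.

**Definition 3.1.** *A chain of width $d$ and length $M$ consists of convex functions $g_1,\dots,g_M$ on $\mathbb B^2$, called links, each 1-Lipschitz in each of its two arguments.*

*A query to $g_i$ specifies $w\in\mathbb B^2$ and a tolerance $\tau>0$. The answer is any affine function $\ell$, with both partial slopes of norm at most 1, such that $\ell\le g_i$ on $\mathbb B^2$ and $\ell(w)\ge g_i(w)-\tau$. A round contains at most one query to each link.*

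A *path* is a sequence of points of $\mathbb B$. For $a<b$ put

$$V_{ab}(x,x')=\min\Big\{\sum_{i=a+1}^b g_i(x_{i-1},x_i):\ x_a=x,\ x_b=x'\Big\},\qquad V=\min_{\mathbb B^2}V_{0M}.$$

Each $V_{ab}$ is convex and 1-Lipschitz in each argument.

After one initial round, let $\underline g_i$ be the maximum of the answers received for $g_i$. Let $\overline g_i$ be the supremum of all links consistent with these answers. Both families are known chains, both are consistent with the answers, and $\underline g_i\le g_i\le\overline g_i$. Further queries can only tighten these bounds. We write $\underline V_{ab}$, $\overline V_{ab}$ for the corresponding value functions.

A deterministic procedure cannot distinguish chains that give the same answers. We therefore have the following principle.

**(P)** *If a guarantee holds for every chain consistent with the initial answers, it also holds with the final lower or upper chain in place of the true chain.*

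**Lemma 3.1.** *Let $\psi,\chi$ be continuous convex functions on a compact convex set $K\subset R^D$, with $\chi$ known. Suppose that a query at $x$ gives an affine minorant $\ell$ of $\psi$ with $\ell(x)\ge\psi(x)-\tau$. Suppose also that $\chi$ and all these minorants have oscillation at most $W$ on $K$. Then $C\log(2+W/\tau)$ queries give a queried point $x$ such that*

$$(\psi+\chi)(x)\le\min_K(\hat\psi+\chi)+2\tau,$$

*where $\hat\psi$ is the maximum of the minorants received.*

*Proof.* Work in the affine hull of $K$, the case of a single point being trivial. Start with $K_1=K$. Query the centroid $x_j$ of $K_j$, take a subgradient $e_j$ of $\ell_j+\chi$ there, and put
$$K_{j+1}=\{x\in K_j:e_j\cdot(x-x_j)<0\}.$$
Stop if $e_j=0$. By Grünbaum's theorem [10], a cut through the centroid multiplies the volume by at most $1-1/e$.

Let $\hat x$ minimize the final function $\hat\psi+\chi$, and let $\sigma=\min\{1,\tau/(2W)\}$. After the stated number of steps, volume comparison shows that some point $x$ of $\hat x+\sigma(K-\hat x)$ has been removed, say at step $j$. Hence

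$$(\ell_j+\chi)(x_j)\le(\hat\psi+\chi)(x)\le\min_K(\hat\psi+\chi)+\tau.$$

Return the queried point with the least value of $(\ell_j+\chi)(x_j)$. ∎

**Lemma 3.2.** *Let $g$ be a link, $K\subset\mathbb B^2$ a nonempty compact convex set, $W\ge1$, and*

$$h(s,s')=\min_{w\in K}\{\sigma g(w)+\chi(w,s,s')\},\qquad 0\le\sigma\le W.$$

*Suppose that $\chi$ is known, jointly convex, 1-Lipschitz in each of $s,s'$, and has oscillation at most $W$ in $w\in K$. Then a query to $h$ with tolerance $\tau$ can be answered using $C\log(2+W/\tau)$ queries to $g$ with tolerance $\tau/(2W)$.*

*Proof.* Apply Lemma 3.1 at the requested $(s,s')$. Replacing $g$ by the maximum of its received minorants gives a known convex function $\hat h\le h$. It is 1-Lipschitz in each argument and is within $\tau$ of $h$ at the requested point. Return a supporting affine function of $\hat h$ there. ∎

A *dual path* for a chain is a family of affine functions

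$$\ell_i(y,y')=c_i+\lambda_i\cdot y'-\lambda_{i-1}\cdot y,\qquad \lambda_i\in\mathbb B,$$

such that $\ell_i\le g_i$ on $\mathbb B^2$.

**Lemma 3.3.** *For all $x,x'\in\mathbb B$ there is a dual path on $[a,b]$ with*

$$\sum_{i=a+1}^b c_i+\lambda_b\cdot x'-\lambda_a\cdot x=V_{ab}(x,x').$$

*There is also a dual path on $[0,M]$ with $\lambda_0=\lambda_M=0$ and $\sum c_i=V$.*

*Proof.* By the Lipschitz condition, $V_{ab}(x,x')$ is the minimum over independent pairs $(y_i,y_i')\in\mathbb B^2$ of

$$\sum_i g_i(y_i,y_i')+|y_{a+1}-x|+\sum_{a<i<b}|y_{i+1}-y_i'|+|x'-y_b'|.$$

Write each norm as a maximum over $\lambda_i\in\mathbb B$ and apply the minimax theorem. Take $c_i=\min_{\mathbb B^2}\{g_i(y,y')+\lambda_{i-1}\cdot y-\lambda_i\cdot y'\}$. For free ends, omit the two end penalties. ∎

For a path $x$ and a dual path $\ell$ of the lower chain, define the known numbers

$$E_i(x,\ell)=(\overline g_i-\ell_i)(x_{i-1},x_i)\ge0.$$

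For two paths $x^\pm$ and two such dual paths $\ell^\pm$, their *pairing* is

$$\pi_i=(\lambda_i^+-\lambda_i^-)\cdot(x_i^+-x_i^-).$$

Expanding the affine functions gives

$$\pi_i-\pi_{i-1}=E_i(x^+,\ell^-)+E_i(x^-,\ell^+)-E_i(x^+,\ell^+)-E_i(x^-,\ell^-). \tag{5}$$

## 4. THE PRINCIPLE OF WIDTH REDUCTION

**Theorem 4.1.** *For every $d\ge0$ there are constants $C_d,\kappa_d$ with the following property. For any chain of width $d$ and length $M$, and any $0<\varepsilon\le1/2$, a deterministic method finds $V$ within $\varepsilon$ in at most*

$$C_d\big(\log(2M/\varepsilon)\big)^{\kappa_d}$$

*rounds. All tolerances used are at least $(\varepsilon/M)^{C_d}$.*

By (P), a path minimizing the final upper chain is then $2\varepsilon$-optimal.

We use induction on $d$. For $d=0$, one round with tolerance $\varepsilon/M$ suffices. For the rest of the section let $d\ge1$, and assume the theorem for width $d-1$.

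**Lemma 4.1.** *Let $0<\gamma,\delta\le1/2$. Suppose that we know paths $x^\pm$ and dual paths $\ell^\pm$ of the lower chain such that*

$$\sum_i E_i(x^\pm,\ell^\pm)\le9\ \text{ for all four choices of signs},\qquad \pi_i\ge\gamma\quad(0\le i\le M). \tag{6}$$

*Then $(\log(2M)/(\gamma\delta))^C$ further rounds, with tolerances at least $(\gamma\delta/M)^C$, suffice to achieve $\overline V_{0M}-\underline V_{0M}\le\delta$ on $\mathbb B^2$.*

*Proof.* If $M=1$, query a sufficiently fine net. Let $M\ge2$. Put

$$\eta=\delta/32,\qquad e_i=x_i^+-x_i^-,\qquad p_i=\lambda_i^+-\lambda_i^-,\qquad \ell_i^0=(\ell_i^++\ell_i^-)/2.$$

Since $|p_i|\le2$, we have $|e_i|\ge\gamma/2$. Fix end points $x,x'\in\mathbb B$.

*Step 1: allowing jumps in one direction.* A *broken path* is a family $y=(y_i,y_i')_{i=1}^M$ in $\mathbb B^2$ with $y_1=x$, $y_M'=x'$, and

$$y_i'-y_{i+1}=j_ie_i\qquad(1\le i<M)$$

for some real numbers $j_i$. Broken paths form a compact convex set. Define

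$$G(y)=\sum_i(g_i-\ell_i^0)(y_i,y_i'),\qquad J_l(y)=\sum_{i\le l}j_i\quad(0\le l<M).$$

All summands of $G$ are nonnegative. Define $\overline G$ in the same way using the upper chain.

On unbroken paths, $G$ differs from the cost by a known constant. Its minimum $G_*$ over these paths lies in $[0,17]$. Indeed, the corresponding sum along $x^+$ is at most 9, and changing the two end points adds at most 8.

We claim that every broken path satisfies

$$|J_l(y)|\le K(1+G(y)),\qquad K=1000/\gamma^2. \tag{7}$$

We have $|\ell_i^+-\ell_i^-|\le2(g_i-\ell_i^0)$, and

$$\sum_{i\le l}(\ell_i^+-\ell_i^-)(y_i,y_i')=\sum_{i\le l}(c_i^+-c_i^-)+\sum_{i\le l}\pi_ij_i+p_l\cdot y_{l+1}-p_0\cdot y_1.$$

Applied to $x^+$, this identity gives $|\sum_{i\le l}(c_i^+-c_i^-)|\le22$. Applied to $y$, it then gives

$$\Big|\sum_{i\le l}\pi_ij_i\Big|\le2G(y)+26.$$

By (5) and (6), the total variation of $1/\pi_i$ is at most $36/\gamma^2$. Summation by parts proves (7).

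*Step 2: a chain of smaller width.* Let $0\le\sigma\le1$ and $|b_i|\le1$. Consider the minimum over broken paths of

$$\sigma G(y)+\sum_i b_ij_i. \tag{8}$$

Substitute $j_i=e_i\cdot(y_i'-y_{i+1})/|e_i|^2$. Then (8) becomes $\sum_i\phi_i(y_i,y_i')$, where $\phi_i$ is $\sigma g_i$ plus a known affine function. It is $L$-Lipschitz in each argument, with $L=2+2/\gamma$.

Let $Q_i$ be the orthogonal projection onto $e_i^\perp$, identified with $R^{d-1}$. Define a chain of width $d-1$ by

$$h_i(s,s')=\min_{y,y'\in\mathbb B}\Big\{\frac{\phi_i(y,y')}{3L}+|Q_{i-1}y-s|+|Q_iy'-s'|\Big\},$$

where $y=x$ is fixed for $i=1$, and $y'=x'$ is fixed for $i=M$.

Its optimal value equals the minimum of (8) divided by $3L$. To see this, consider a junction with mismatch $\Delta=|Q_i(y_i'-y_{i+1})|$. If $\Delta\le1$, replace $y_i'$ and $y_{i+1}$ by

$$(1-\Delta)y_i'\qquad\text{and}\qquad(1-\Delta)\big(y_{i+1}+Q_i(y_i'-y_{i+1})\big).$$

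If $\Delta>1$, replace both by zero. The new points lie in $\mathbb B$, have the same projection, and have moved by at most $3\Delta$ in total. Hence the penalties are exact.

Put $\rho=\eta/80$. The induction hypothesis and Lemma 3.2 determine the minimum of (8) within $\rho/2$. Now minimize (8) with $\overline G$ in place of $G$. By (P), the resulting value exceeds the true minimum by at most $\rho$.

*Step 3: making the accumulated jumps small.* We use the exponential weights rule [13, Theorem 2.2]. For any successively revealed vectors $u^1,\dots,u^T\in[-K,K]^D$, this rule chooses probability vectors $w^\nu$, each before seeing $u^\nu$, such that

$$\max_j\frac1T\sum_\nu u_j^\nu\le\frac1T\sum_\nu w^\nu\cdot u^\nu+K\sqrt{2\log D/T}. \tag{9}$$

For each multiple $v$ of $\eta$ in $[0,18]$, run the rule for $T=\lceil2K^2\rho^{-2}\log(2M)\rceil$ steps. Its coordinates correspond to the functions $G-v$ and $\pm J_l$, $1\le l<M$. Their weighted sum has the form (8), up to a constant.

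At step $\nu$, let $y^\nu$ be the broken path supplied by Step 2. Let $G_\nu$ be the current value of $\overline G(y^\nu)$, and reveal

$$u^\nu=\frac{\big(G_\nu-v,\ (\pm J_l(y^\nu))_l\big)}{1+G_\nu}.$$

By (7), its coordinates lie in $[-K,K]$.

Consider a run with $G_*\le v\le G_*+\eta$. Comparison with an optimal unbroken path gives $w^\nu\cdot u^\nu\le\rho$. Thus, by (9), every coordinate has average at most $2\rho$.

Set $Z=T^{-1}\sum_\nu(1+G_\nu)^{-1}$. The first coordinate gives $1-(1+v)Z\le2\rho$, so $Z\ge1/20$. Let $y$ be the average of the $y^\nu$ with weights proportional to $(1+G_\nu)^{-1}$. For the final upper chain,

$$\overline G(y)\le v+40\rho\le G_*+2\eta,\qquad |J_l(y)|\le40\rho=\eta/2. \tag{10}$$

*Step 4: removing the jumps.* Put

$$t_i=\frac12+\frac{1-\eta}{\eta}J_{i-1}(y)\in[0,1].$$

Replace the $i$th pair of $y$ by

$$(1-\eta)(y_i,y_i')+\eta\big(x_{i-1}^-+t_ie_{i-1},\ x_i^-+t_ie_i\big).$$

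The new jump at position $i$ is $[(1-\eta)j_i+\eta(t_i-t_{i+1})]e_i=0$. By convexity and (6), $\overline G$ increases by at most $18\eta$. Each end point has moved by at most $2\eta$, and restoring both costs at most $8\eta$. Together with (10), this gives

$$\overline V_{0M}(x,x')\le V_{0M}(x,x')+28\eta.$$

By (P), the same inequality holds with $\underline V_{0M}$ on the right. Carry out the construction for all pairs from an $\eta$-net of $\mathbb B$ of size at most $(3/\eta)^d$. The Lipschitz condition then bounds the gap by $32\eta=\delta$ everywhere.

The number of applications of Step 2 is at most $(\gamma\delta)^{-C}\log(2M)$. Each asks for accuracy $\rho/(6L)$ in width $d-1$. This gives the stated bounds on rounds and tolerances. ∎

Define the forward and backward value functions

$$V_i^+(x)=\min_{x'}V_{0i}(x',x),\qquad V_i^-(x)=\min_{x'}V_{iM}(x,x'),\qquad V_0^+=V_M^-=0.$$

**Lemma 4.2.** *Put $\varepsilon_0=1/(32\sqrt d)$. In $C(\log(4M))^C$ rounds, with tolerances at least $(2M)^{-C}$, one can find convex functions $U_i^\pm$ such that each $V_i^\pm-U_i^\pm$ is uniformly within $\varepsilon_0$ of a constant on $\mathbb B$.*

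*Proof.* Add zero links so that $M=2^H$, and put $\gamma=\varepsilon_0/(2H+21)$. We mark some dyadic intervals $[a,b]$ as *resolved* and some as *split*. A resolved interval will satisfy $\overline V_{ab}-\underline V_{ab}\le\gamma$. A split interval will satisfy $\overline V_{ab}-\underline V_{ab}\le2\gamma$ and

$$|V_{ab}(x,x')-V_{ab}(x,0)-V_{ab}(0,x')+V_{ab}(0,0)|\le18\gamma. \tag{11}$$

First resolve every single link by querying a net. Then proceed by increasing length, treating an interval only when both its halves are resolved. Intervals of equal length have disjoint links and are treated simultaneously.

Let $[a,b]$ be such an interval. Uniform gaps add under concatenation, so its gap is at most $2\gamma$. Take a $\gamma$-net $\mathcal N\subset\mathbb B$ of size at most $(3/\gamma)^d$. For every $z\in\mathcal N^2$ choose a path $x^z$ attaining $\overline V_{ab}(z)$. By Lemma 3.3, choose also a dual path $\ell^z$ attaining $\underline V_{ab}(z)$. The Lipschitz bounds give

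$$\sum_iE_i(x^z,\ell^w)\le2\gamma+4+4\le9\qquad(z,w\in\mathcal N^2). \tag{12}$$

Consider all pairings formed from two of these paths and two of these dual paths. There are two cases.

*Case 1. At some position $l\in[a,b]$, all pairings have absolute value at most $2\gamma$.*

For $x,y,x',y'\in\mathcal N$ put $z=(x,x')$, $\tilde z=(y,y')$, $w=(x,y')$, $\tilde w=(y,x')$. Bound the upper cost of $x^w$ from below using $\ell^z$ to the left of $l$ and $\ell^{\tilde z}$ to the right. For $x^{\tilde w}$ use the opposite choice. Adding gives

$$\overline V_{ab}(w)+\overline V_{ab}(\tilde w)\ge\underline V_{ab}(z)+\underline V_{ab}(\tilde z)+(\lambda_l^z-\lambda_l^{\tilde z})\cdot(x_l^w-x_l^{\tilde w}).$$

Therefore $V_{ab}(z)+V_{ab}(\tilde z)-V_{ab}(w)-V_{ab}(\tilde w)\le10\gamma$. Interchanging $x'$ and $y'$ gives the opposite bound. Passing from the net to arbitrary points adds at most $8\gamma$. Thus (11) holds, and we mark the interval as split.

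*Case 2. At every position, some pairing has absolute value greater than $2\gamma$.*

Put $S_i=\sum_{z,w}E_i(x^z,\ell^w)$. By (12), $\sum_iS_i\le9|\mathcal N|^4$. By (5), every pairing changes by at most $S_i$ across link $i$.

Divide $[a,b]$ greedily into $P\le19|\mathcal N|^4/\gamma$ consecutive pieces, each of which is a single link or has $\sum S_i\le\gamma$. On a piece of the second kind, choose a pairing that exceeds $2\gamma$ at the left end, interchanging its two paths if necessary. It stays at least $\gamma$ throughout the piece. By (12), Lemma 4.1 applies.

Use that lemma with $\delta=\gamma/P$, and treat the single links by nets to the same accuracy. All pieces are treated simultaneously. Their gaps add to at most $\gamma$, and we mark $[a,b]$ as resolved.

Since $1/\gamma$ and $1/\delta$ are bounded by $C(H+1)^C$, the whole construction has the stated cost.

It remains to construct $U_i^-$, the construction of $U_i^+$ being symmetric. Write $[i,M]$ as a union of at most $H+1$ consecutive dyadic intervals. If all are resolved, use the backward value function of the upper chain.

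Otherwise descend into the first unresolved interval. Enter its left half if that half is unresolved, and its right half otherwise, stopping at a split interval $[a,b]$. The descent stops because single links are resolved. The interval $[i,a]$ is then a union of at most $2H+1$ resolved intervals.

By (11), the function

$$V_a^-(x)=\min_{x'}\{V_{ab}(x,x')+V_b^-(x')\}$$

differs from $\overline V_{ab}(x,0)$ by a constant, up to an error of $20\gamma$. Put

$$U_i^-(x)=\min_{x'}\{\overline V_{ia}(x,x')+\overline V_{ab}(x',0)\},$$

or $U_i^-(x)=\overline V_{ab}(x,0)$ if $i=a$. Up to a constant, the error is at most $(2H+21)\gamma=\varepsilon_0$. ∎

*Proof of Theorem 4.1.* Fix an optimal path $x^*$ and a dual path with slopes $\lambda^*$ as in the last assertion of Lemma 3.3. These are used only in the analysis. Equality of their values implies that $(x_{i-1}^*,x_i^*)$ minimizes

$$g_i(y,y')+\lambda_{i-1}^*\cdot y-\lambda_i^*\cdot y'\qquad\text{on }\mathbb B^2. \tag{13}$$

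At stage $j$ put $\sigma=2^{-j}$. We maintain known vectors $a_i,\mu_i$ and invertible matrices $A_i$ such that

$$x_i^*=a_i+A_i\xi_i,\qquad \lambda_i^*=\mu_i+\sigma A_i^{-T}\eta_i,\qquad \xi_i,\eta_i\in\mathbb B. \tag{14}$$

Initially $a_i=\mu_i=0$ and $A_i$ is the identity. At $i=0,M$ these choices are never changed, so $\eta_0=\eta_M=0$.

Define the rescaled chain

$$\tilde g_i(\xi,\xi')=\min_{y,y'\in\mathbb B}\Big\{\frac{g_i(y,y')+\mu_{i-1}\cdot y-\mu_i\cdot y'}{\sigma}+|\xi-A_{i-1}^{-1}(y-a_{i-1})|+|\xi'-A_i^{-1}(y'-a_i)|\Big\}.$$

Bound the two norms from below by scalar products with $-\eta_{i-1}$ and $\eta_i$, respectively. By (13) and (14), the pair $(\xi_{i-1},\xi_i)$ minimizes $\tilde g_i(\xi,\xi')+\eta_{i-1}\cdot\xi-\eta_i\cdot\xi'$, and the inner minimum there is attained at $(x_{i-1}^*,x_i^*)$. Consequently,

$$V=\sigma\sum_i\tilde g_i(\xi_{i-1},\xi_i). \tag{15}$$

Summing over the links on either side of $i$ also shows that $\xi_i$ minimizes both $\tilde V_i^+(\xi)-\eta_i\cdot\xi$ and $\tilde V_i^-(\xi)+\eta_i\cdot\xi$ on $\mathbb B$.

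Apply Lemma 4.2 to $\tilde g$. For a fixed $0<i<M$ put

$$\Gamma^\pm(\xi,\eta)=U_i^\pm(\xi)\mp\eta\cdot\xi-\min_{\zeta\in\mathbb B}\{U_i^\pm(\zeta)\mp\eta\cdot\zeta\}\ge0.$$

Write $\Gamma^++\Gamma^-=P(\xi)-D(\eta)$, where $P=U_i^++U_i^-$. At $(\xi_i,\eta_i)$ this sum is at most $4\varepsilon_0$. Thus the known sets

$$X=\{\xi\in\mathbb B:P(\xi)\le\min P+4\varepsilon_0\},\qquad Y=\{\eta\in\mathbb B:D(\eta)\ge\min P-4\varepsilon_0\}$$

contain $\xi_i$ and $\eta_i$, respectively. On $X\times Y$ we have $0\le\Gamma^+\le8\varepsilon_0$. Taking the mixed difference of $\Gamma^+$ gives

$$|(\xi-\xi')\cdot(\eta-\eta')|\le16\varepsilon_0\qquad(\xi,\xi'\in X,\ \eta,\eta'\in Y). \tag{16}$$

Choose $\xi^0\in X$ and $\eta^0\in Y$. Let $K$ be the convex hull of $\pm(X-\xi^0)$ and $\varepsilon_0\mathbb B$. John's theorem for symmetric convex bodies [14] gives a matrix $T$ with $K\subset T\mathbb B\subset\sqrt d\,K$. By (16),

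$$|T^{-1}(\xi_i-\xi^0)|\le1,\qquad |T^T(\eta_i-\eta^0)|\le16\sqrt d\,\varepsilon_0=\tfrac12.$$

Hence (14) holds at the next stage with

$$a_i^{\rm new}=a_i+A_i\xi^0,\qquad \mu_i^{\rm new}=\mu_i+\sigma A_i^{-T}\eta^0,\qquad A_i^{\rm new}=A_iT.$$

Stop when $3M\sigma\le\varepsilon$, and query every $\tilde g_i$ at $(0,0)$ with tolerance 1. The value of each answer at $(0,0)$ is within 3 of $\tilde g_i(\xi_{i-1},\xi_i)$. By (15), this determines $V$ within $\varepsilon$.

There are $O(\log(2M/\varepsilon))$ stages. Since $\|T\|\le2\sqrt d$ and $\|T^{-1}\|\le1/\varepsilon_0$, all of $\|A_i^{\pm1}\|$, $|a_i|$, $|\mu_i|$, $1/\sigma$ remain at most $(M/\varepsilon)^C$. By Lemma 3.2, each round for $\tilde g$ costs $C\log(2M/\varepsilon)$ rounds for $g$, with tolerances at least $(\varepsilon/M)^C$. The induction is complete. ∎

## 5. EXISTENCE OF A SOLUTION

We return to the notation of Section 2. The constants $C,c>0$ may now depend on the known data and the dimensions.

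**Lemma 5.1.** *Under (A), for $0<\varepsilon\le1/2$ a deterministic method finds $\theta\in X_1$ with $I_1(\theta)\le I_{1*}+\varepsilon$ in at most $C(\log(2/\varepsilon))^\kappa$ sweeps, where $\kappa=\kappa_{4n+2}+2$.*

*Proof.* *Step 1: bounded controls.* By convexity and (A), the subgradients of $F_1$ have norm at most $C(1+|q|)$. For $R\ge2$ let $X_R$ consist of those $\theta\in X_1$ with $|u(t)|,|v(t)|\le R$ almost everywhere.

Given $\theta\in X_1$, set $u$ and $v$ equal to zero on $E=\{|u|+|v|>R\}$. Since $\int_E(|u|+|v|)\,dt\le4\beta^2/R$, the function $z$ changes uniformly by at most $C/R$. Changing the arguments $z(t),z(t_1)$ therefore changes the integral by at most $C/R$.

Next change the arguments $u,v$. On $E$ the new value of $q$ is bounded independently of $R$. The subgradient inequality at this new value bounds the increase by $C\int_E(|u|+|v|)\,dt$. Hence

$$\min_{X_R}I_1\le I_{1*}+C/R. \tag{17}$$

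All arguments used below lie in a ball $Q\subset R^N$ of radius $CR$. In Steps 2 and 3 we use only that the integrand is measurable, bounded, convex and $L$-Lipschitz on $Q$, with $L=CR$, and that the returned subgradients have norm at most $L$.

*Step 2: reduction to a chain.* Divide $I$ into $M=\lceil R^3\rceil$ equal intervals $T_i=[t^{(i-1)},t^{(i)}]$. Use the state

$$\sigma=(z,\zeta,x_0,x_1,a,b)\in R^{4n+2}.$$

Here $\zeta$ represents $z(t_1)$, while $a,b$ represent the accumulated integrals of $|u|^2,|v|^2$. Restrict $\sigma$ to a fixed ball about the origin containing all such states arising from $X_1$.

Write $\mathbf u=(u,p,v)$, subject to $|u|,|v|\le R$ and $\omega(t)\le p\le\varphi(t)$. Define

$$G_i(\sigma,\sigma')=\min_{\mathbf u(\cdot)}\Big\{\int_{T_i}F_1(z,\zeta,\mathbf u(t),x_0,x_1,t)\,dt+K\Pi_i\Big\},$$

where

$$\begin{aligned}\Pi_i={}&\Big|z'-\Phi(t^{(i)},t^{(i-1)})z-\int_{T_i}\Phi(t^{(i)},t)B(t)v(t)\,dt\Big|\\&+\Big(a+\int_{T_i}|u|^2dt-a'\Big)_++\Big(b+\int_{T_i}|v|^2dt-b'\Big)_+\\&+|(\zeta',x_0',x_1')-(\zeta,x_0,x_1)|.\end{aligned}$$

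Add $|z|+|a|+|b|+\operatorname{dist}((x_0,x_1),S)$ to $\Pi_1$. Add $|z'-\zeta'|+(a'-\beta^2)_++(b'-\beta^2)_+$ to $\Pi_M$.

For $K=C_1R^2$ with $C_1$ sufficiently large, we claim that

$$\Big|\min\sum_iG_i(\sigma_{i-1},\sigma_i)-\min_{X_R}I_1\Big|\le C/R. \tag{18}$$

Every $\theta\in X_R$ gives states with zero penalties. Freezing $z$ on each $T_i$ changes the integral by at most $CLR/M\le C/R$. This proves one inequality.

Conversely, take states and controls with total penalty $\Pi=\sum_i\Pi_i$. Then $\|u\|^2,\|v\|^2\le\beta^2+\Pi$. Scale $u,v$ down if necessary to have norm at most $\beta$. This changes them uniformly by at most $CR\Pi$. Project the pair $(x_0,x_1)$ of the first state onto $S$.

We obtain $\theta\in X_R$. Since $\Phi$ is bounded, its curve $q(t)$ differs uniformly from the frozen arguments by at most $CR(\Pi+1/M)$. The integral thus increases by at most $CLR(\Pi+1/M)\le K\Pi+C/R$. This proves (18).

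The functions $G_i$ are convex and $CR^2$-Lipschitz. After dilation of the state ball and division by $CR^2$, they form a chain of width $4n+2$. Theorem 4.1 finds the first minimum in (18) within $1/R$ in $C(\log R)^{\kappa_{4n+2}}$ rounds, with tolerances at least $R^{-C}$.

*Step 3: answering a round by sweeps.* Fix a query $(\sigma,\sigma')$. Write the first three terms of $K\Pi_i$ as a maximum over

$$\nu\in\{\nu_1\in R^n:|\nu_1|\le K\}\times[0,K]^2.$$

The minimax theorem and pointwise minimization give $G_i=\max_\nu D_i$, where

$$D_i(\nu;\sigma,\sigma')=H_i(\nu;\sigma,\sigma')+\int_{T_i}\min_{\mathbf u}\{F_1(z,\zeta,\mathbf u,x_0,x_1,t)+\nu\cdot h_i(\mathbf u,t)\}\,dt.$$

Here $h_i=(-\Phi(t^{(i)},t)B(t)v,\,|u|^2,\,|v|^2)$. The function $H_i$ is known, affine in $\nu$, and convex in $(\sigma,\sigma')$.

For fixed $\nu$, apply Lemma 3.1 with tolerance $\tau$ to the inner minimum, simultaneously for all $t$. Parametrize the interval $[\omega(t),\varphi(t)]$ by the unit cube, so that the domain is a fixed convex body. Centroids and cuts are Borel functions of the data, so the query curves are measurable. This costs $C\log(2+R/\tau)$ sweeps.

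We obtain a queried control $\mathbf u_\nu(t)$. We also obtain a lower model of $F_1$ in all its arguments, namely the maximum of the supporting affine functions received.

Inserting $\mathbf u_\nu$ gives an affine majorant of $D_i(\,\cdot\,;\sigma,\sigma')$ whose error at $\nu$ is at most $2\tau|I|$. Thus Lemma 3.1 applies also to $-D_i$. It gives a queried $\nu$ that is $4\tau|I|$-optimal.

For this $\nu$, replace $F_1$ in $D_i$ by its lower model. The result is a known convex, $CR^2$-Lipschitz minorant of $G_i$, within $6\tau|I|$ of $G_i$ at the query. Its supporting affine function is a valid answer. The intervals $T_i$ have disjoint interiors, so a whole round costs $C(\log R)^2$ sweeps.

*Step 4: recovering a control.* We have determined $\min_{X_R}I_1$ within $C/R$. Let $q_j(t)$ be the curves used, and put

$$\overline F(q,t)=\min_{\alpha_j\ge0,\ \sum\alpha_j=1}\Big\{\sum_j\alpha_jF_1(q_j(t),t)+L\Big|q-\sum_j\alpha_jq_j(t)\Big|\Big\}.$$

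This known integrand is measurable, bounded on $Q$, convex and $L$-Lipschitz. It majorizes $F_1$ on $Q$ and agrees with it at all queried points. It is therefore consistent with every answer received.

As in (P), the computed number is also within $C/R$ of the minimum of its integral over $X_R$. Choose $\theta$ attaining that minimum. By (17), $I_1(\theta)\le I_{1*}+C/R$. It remains to take $R=C/\varepsilon$. ∎

**Theorem 5.1.** *Let $F_1$ satisfy (A). For every $k$, a deterministic method using at most $k$ sweeps constructs $\theta_k\in X_1$ so that the following assertions hold.*

1) *The functional $I_1$ attains its infimum on $X_1$, and has a unique minimizer $\theta_*$ of least norm.*

2) *There is $\alpha>0$, depending only on $n$, such that*

$$0\le I_1(\theta_k)-I_{1*}\le C\exp(-ck^\alpha). \tag{19}$$

3) *The sequence $\theta_k$ converges to $\theta_*$ in norm.*

4) *If $F_1\ge0$, then $I_1$ has a zero in $X_1$ if and only if $I_1(\theta_k)\to0$. For the residual (4) with positive definite Gramian, this is a criterion for solvability of (2) with $\|u\|,\|v\|\le\beta$.*

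*Proof.* The functional is convex and continuous, and $X_1$ is convex and weakly compact. This gives 1).

We use Tikhonov regularization. Apply Lemma 5.1 to

$$F_1+\sqrt\varepsilon\Big(|u|^2+|p|^2+|v|^2+\frac{|x_0|^2+|x_1|^2}{|I|}\Big),$$

which satisfies (A) uniformly in $\varepsilon$. The resulting point satisfies

$$I_1(\theta)+\sqrt\varepsilon\,\|\theta\|^2\le I_{1*}+\sqrt\varepsilon\,\|\theta_*\|^2+\varepsilon. \tag{20}$$

For large $k$, take $\varepsilon=\exp(-2ck^{1/\kappa})$, with $c$ small enough that at most $k$ sweeps are used. For the remaining $k$ take a fixed point of $X_1$. Then (20) gives (19) with $\alpha=1/\kappa$.

Inequality (20) also gives $\limsup\|\theta_k\|\le\|\theta_*\|$. Every weak limit point is a minimizer of norm at most $\|\theta_*\|$, and hence equals $\theta_*$. Weak convergence and the bound on the norms give 3). Assertion 4) follows from 1) and 2). ∎

## 6. CONSTRUCTING AN OPTIMAL SOLUTION

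Substitute $x=y$ in (1), regard $F_0$ as a function of $(q,t)$, and write $I_0(\theta)$ for its integral.

**Theorem 6.1.** *Let $F_0$ and $F_1\ge0$ satisfy (A). Suppose that $\Sigma=\{\theta\in X_1:I_1(\theta)=0\}$ is nonempty, and put $J_*=\min_\Sigma I_0$. Using at most $k$ sweeps of each integrand, one can construct $\theta_k\in X_1$ so that the following assertions hold.*

1) *With $\alpha$ as in Theorem 5.1,*

$$I_1(\theta_k)\le C\exp(-ck^\alpha),\qquad I_0(\theta_k)\le J_*+C\exp(-ck^\alpha).$$

2) *We have $I_0(\theta_k)\to J_*$, and every weak limit point of $\theta_k$ minimizes $I_0$ on $\Sigma$.*

*Proof.* Apply Lemma 5.1 to $F_1+\sqrt\varepsilon F_0$, with $\varepsilon$ chosen as in the preceding proof. Then

$$I_1(\theta_k)+\sqrt\varepsilon\,I_0(\theta_k)\le\sqrt\varepsilon\,J_*+\varepsilon.$$

Since $I_1\ge0$ and $I_0$ is bounded on $X_1$, this gives 1).

Both functionals are weakly lower semicontinuous. Hence every weak limit point belongs to $\Sigma$ and has cost at most $J_*$. Weak compactness then gives $\liminf I_0(\theta_k)\ge J_*$, which proves 2). ∎

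## 7. CONCLUSIONS

The main results are the following.

– A chain of convex Lipschitz functions of fixed width can be minimized in a number of rounds polynomial in $\log(M/\varepsilon)$.

– For convex integrands of at most quadratic growth, the error $O(1/k)$ of [1, Theorem 4.2] is replaced by $O(\exp(-ck^\alpha))$ for the same number of sweeps. Differentiability is not needed, and the sequence converges in norm.

– When the cost satisfies the same condition and an admissible point exists in $X_1$, the same rate holds for the residual and the excess cost of the Lagrange problem.

The method differs from gradient projection and is run separately for each $k$. No bound on its arithmetic cost is claimed. The exponent $\alpha$ given by the proof is small and decreases with $n$. Whether $\alpha=1$ is attainable remains open.
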